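# TREE DEPTH FOR RANDOMIZED UNMASKING: EXACT ROUND LIMITS IN FERROMAGNETIC AND FRUSTRATED ISING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked sampler distorts its target when it draws dependent coordinates independently. If the reveal order is random, the distortions of different orders may cancel. The recent result that exact sampling of a ferromagnetic Ising model needs as many rounds as the tree depth of its graph leaves this possibility open. We rule it out on every graph and at every temperature: an exact planner, however it randomizes and adapts, almost surely uses at least tree depth many rounds. The proof bounds the output total variation above and below by the expected covariance discarded within rounds, for every totally positive target on finite ordered alphabets. We also prove a strong converse. On bounded-degree planar and other hyperfinite graphs that are far from having tree depth at most $r$, ferromagnets with bounded parameters force total variation $1-e^{-\Omega(n)}$ on every $r$-round planner. The sign condition cannot be dropped. For an open set of frustrated models on $n$ spins, a randomized planner is exact in eight rounds, while tree depth is at least $n/2$.

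## 1 INTRODUCTION

Each evaluation of a masked model supplies one conditional law per unrevealed coordinate. A parallel decoder selects a block and draws its coordinates independently from these laws, losing any dependence inside the block. For a deterministic decoder the losses add up in Kullback–Leibler (KL) divergence, so no later round can repair them (Ben-Hamu et al., 2025). Anonymous (2026, Theorem 2) showed that an exact deterministic decoder for a ferromagnetic Ising model on a graph $G$ needs $\mathrm{td}(G)$ rounds, where $\mathrm{td}$ is tree depth, and that this many suffice.

The question is whether randomization can beat this bound. The output of a randomized decoder is a mixture over seeds, and a mixture of incorrect laws can be correct. At positive error tolerance, randomization is already known to save rounds (Li et al., 2026; Wu, 2026). Anonymous (2026, Appendix C.6) checked by linear programming that it does not beat tree depth on 60 instances with at most five vertices. Their theorem covers a randomized decoder only when each seed is exact on its own.

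We answer the question with a single statistic. For a ferromagnet, every planner that ever commits a dependent pair underestimates the mean of $2^{|X|}$, where $|X|$ counts the plus spins. All errors have the same sign in this direction, so no mixture removes them. For frustrated models such a statistic need not exist, and then the tree-depth bound can fail by an unbounded factor.

We prove four results.

1. **A two-sided error bound.** For every totally positive target and every randomized adaptive planner, the discarded covariance controls the output error from above and below (Theorem 1).
2. **Exact round characterization under randomization.** Tree depth lower-bounds almost every run of an exact planner (Theorem 2). We also find the exact weak-coupling order of the best error below this threshold (Corollary 1).
3. **A strong converse.** On hyperfinite graphs far from tree depth $r$, the error of every $r$-round planner is exponentially close to one (Theorem 3).
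4. **Collapse under frustration.** There are Ising models that satisfy the faithfulness hypothesis of the deterministic theorem, have linear tree depth, and can be sampled exactly in eight randomized rounds (Theorem 4).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 gives examples. The appendices contain complete proofs.

## 2 RELATED WORK

**Schedule-dependent error.** The KL error of a fixed or deterministic adaptive schedule is a sum of conditional total correlations (Ben-Hamu et al., 2025; Lavenant & Zanella, 2025; Chen et al., 2026). Wen et al. (2026a;b) use this identity to bound the rounds needed for Markov chains, broadcast trees and other families. Both papers restrict their lower bounds to deterministic rules, because averaging the identity over seeds only bounds the error of a mixture from above.

**Randomized reveal orders.** Li et al. (2026) construct targets on which mixtures of schedules are far more accurate than deterministic adaptive rules with the same number of rounds. Wu (2026) separates the two round complexities at fixed positive KL tolerance. That paper also proves lower bounds against randomized adaptive policies for fixed-count and Beta–Bernoulli targets. Our exact lower bound applies to arbitrary interaction graphs, and our separation holds at zero error.

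**Graphical dependence and tree depth.** Bansal et al. (2026) sample random walks exactly by bisection. The closest work is Anonymous (2026), which connects exact unmasking to tree depth (Nešetřil & Ossona de Mendez, 2012). We take from it the notions of residual faithfulness and collision, the link between collisions and tree depth, and the shortest-path argument for strict dependence. Faithfulness under total positivity goes back to Fallat et al. (2017).

**Positive dependence.** Totally positive laws are associated and have monotone conditional expectations (Fortuin et al., 1971; Karlin & Rinott, 1980). Covariances control how far an associated vector is from independence (Newman, 1980), and such a vector dominates its independent version in the supermodular order (Christofides & Vaggelatou, 2004). These results describe a single round.

**The remaining gap.** A multi-round argument needs a test function that stays supermodular after the unrevealed coordinates are averaged out, whichever coordinates those are. Lemma 3 supplies one.

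## 3 RANDOMIZED UNMASKING AND RESIDUAL GRAPHS

### 3.1 Randomized Planners and Blockwise Bias

Let $|V|=n$, and let $X\sim\mu$ have full support on $\prod_{i\in V}\{0,\dots,d_i\}$, where $d_i\ge1$. Put $|x|=\sum_i x_i$ and $D=\sum_i d_i$, so $D=n$ for binary targets.

A *planner* holds a random seed. In round $t$ it chooses a nonempty block $B_t\subseteq V\setminus S_t$, where $S_t=B_1\cup\dots\cup B_{t-1}$. The choice is any measurable function of the seed and all earlier draws. With fresh randomness, the values $Y_i$ for $i\in B_t$ are then drawn independently from the one-coordinate marginals of
$$\mu_t:=\mu(\,\cdot\mid X_{S_t}=Y_{S_t}).$$
All these values are kept and never revised.

Write $T$ for the number of rounds and $\nu$ for the law of the output $Y$, averaged over the seed. The planner is *exact* if $\nu=\mu$, and *deterministic* if it ignores the seed. It may know $\mu$ and use unlimited computation. We write $\mathrm{TV}$ for total variation distance.

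Fix a function $f$, revealed values $X_S=z$ and a block $B\subseteq V\setminus S$. Let $P$ be the conditional law of $X_B$ and let $Q$ be the product of its marginals. Define
$$\mathrm{bias}_f(S,z,B):=\mathbb E_Pg-\mathbb E_Qg,\qquad g(y):=\mathbb E_\mu[f(X)\mid X_S=z,\ X_B=y].$$

**Proposition 1** (Blockwise bias decomposition). *For every full-support target, planner and function $f$,*
$$\mathbb E_\mu f-\mathbb E_\nu f=\mathbb E\sum_{t=1}^T\mathrm{bias}_f(S_t,Y_{S_t},B_t).\tag{1}$$

This is a standard telescoping identity, of the kind used for policy comparison by Kakade & Langford (2002). Its left side is linear in $\nu$, so it remains an equality after mixing over seeds.

### 3.2 Totally Positive Targets and Ising Models

The law $\mu$ is *multivariate totally positive of order two* (MTP2) if
$$\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y)\qquad\text{for all }x,y,$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Write $\partial_ig(x)=g(x+e_i)-g(x)$ wherever this is defined. A *strictly attractive pairwise model* on a graph $G=(V,E)$ is a law
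$$\mu(x)\propto\exp\Big(\sum_v\phi_v(x_v)+\sum_{uv\in E}\phi_{uv}(x_u,x_v)\Big),\qquad\partial_u\partial_v\phi_{uv}>0.$$
Every such law is MTP2.

For Ising models we take $x\in\{0,1\}^V$, set $s_v=2x_v-1$, and let
$$\mu(x)\propto\exp\Big(\sum_vh_vs_v+\sum_{uv\in E}J_{uv}s_us_v\Big).$$
The model is *ferromagnetic* if every $J_{uv}>0$, in which case it is strictly attractive. A model with nonzero couplings is *balanced* if flipping some spins makes it ferromagnetic, and *frustrated* otherwise.

### 3.3 Residual Components and Tree Depth

The empty graph has tree depth zero. A disconnected graph has the largest tree depth of its components. A nonempty connected graph has $\mathrm{td}(G)=1+\min_v\mathrm{td}(G-v)$.

A *collision* in an ordered partition $(B_t)$ of $V$ is a pair of vertices of one block $B_t$ that are connected in $G-S_t$. Its *length* is their distance in $G-S_t$.

**Definition 1** (Residual faithfulness; Anonymous, 2026). *The pair $(\mu,G)$ is residual-faithful if two properties hold under every conditioning $X_S=z$. The components of $G-S$ are mutually independent, and no two coordinates of one component are independent.*

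## 4 TREE DEPTH AND THE LIMITS OF RANDOMIZATION

### 4.1 The Covariance Criterion

Define the *discarded covariance* of a planner by
$$\mathcal C:=\mathbb E\sum_{t=1}^T\ \sum_{\{i,j\}\subseteq B_t}\mathrm{Cov}_{\mu_t}(X_i,X_j),$$
where the inner sum runs over unordered pairs of distinct vertices. For an MTP2 target, every term is nonnegative.

**Theorem 1** (Two-sided error bound). *For every full-support MTP2 law and every planner, $\mathbb E\,2^{|X|}-\mathbb E\,2^{|Y|}\ge\mathcal C$ and*
$$\boxed{2^{-D}\,\mathcal C\ \le\ \mathrm{TV}(\mu,\nu)\ \le\ 2\,\mathcal C.}\tag{2}$$
*The planner is exact if and only if, almost surely, the coordinates of each block $B_t$ are mutually independent under $\mu_t$.*

**Proof sketch.** Raising a revealed coordinate by one at least doubles the conditional mean of $2^{|X|}$. This forces all mixed second differences of that conditional mean to be at least one. Association then bounds each term of (1) below by the covariance discarded in that round. Appendix A gives the details.

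### 4.2 Exact Round Complexity

**Theorem 2** (Tree depth for randomized planners). *Let $\mu$ be a full-support MTP2 law with $(\mu,G)$ residual-faithful. A planner is exact if and only if it almost surely has no collision. Every exact planner has $T\ge\mathrm{td}(G)$ almost surely, and*
$$\boxed{\min_{\text{exact planners}}\mathbb E\,T=\mathrm{td}(G).}\tag{3}$$
*A fixed schedule attains the minimum. These conclusions hold for all strictly attractive pairwise models, and for all ferromagnetic or balanced Ising models with arbitrary fields.*

**Proof sketch.** Theorem 1 reduces exactness of the mixture to independence within each realized block. Faithfulness turns independence into the absence of collisions, which requires $\mathrm{td}(G)$ blocks. See Appendix B.

The lower bound can be made quantitative. Consider a ferromagnet with at least one edge. Suppose that $J_e\ge J_{\min}>0$ for all edges and $|h_v|+\sum_{u:uv\in E}J_{uv}\le M$ for all vertices. Put
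$$\alpha:=\frac1{1+e^{2M}},\qquad\gamma_\ell:=\frac\alpha2\,(2\alpha J_{\min})^\ell.\tag{4}$$
Since $J_{\min}\le M$, we have $2\alpha J_{\min}<1$, so $\gamma_\ell$ decreases with $\ell$.

For $1\le r<\mathrm{td}(G)$, every ordered partition with at most $r$ blocks has a collision. Let $\ell_r$ be the maximum, over these partitions, of the length of the shortest collision.

**Corollary 1** (Error below tree depth). *Every planner satisfies*
$$\mathrm{TV}(\mu,\nu)\ge2^{-n}\gamma_{\ell_r}\Pr(T\le r).$$
*If $G,h,J$ are fixed and the couplings are scaled to $\beta J$, the least error among planners with $T\le r$ is $\Theta(\beta^{\ell_r})$ as $\beta\downarrow0$. A fixed schedule achieves this order.*

### 4.3 A Strong Converse below Tree Depth

A single collision may cost very little. When the graph forces collisions throughout its volume, the output can be distinguished from the target almost perfectly.

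A graph class is *hyperfinite* if, for every $\varepsilon>0$, there is a $K$ such that each $n$-vertex member can be split into parts of at most $K$ vertices with at most $\varepsilon n$ edges between parts. Examples are finite subgraphs of $\mathbb Z^d$ and planar graphs of bounded degree (Lipton & Tarjan, 1980). Call $G$ *$\eta$-far from depth $r$* if $\mathrm{td}(G-U)>r$ for every vertex set $U$ with $|U|<\eta n$.

**Theorem 3** (Strong converse at every temperature). *Fix a hyperfinite class of maximum degree $\Delta$, an integer $r\ge1$, and constants $\eta>0$, $0<J_{\min}\le J_{\max}$ and $h_{\max}\ge0$. There is a $c>0$ with the following property. Let $G$ be an $n$-vertex member of the class that is $\eta$-far from depth $r$. For every Ising model on $G$ with $J_e\in[J_{\min},J_{\max}]$ and $|h_v|\le h_{\max}$, every planner satisfies*
$$\mathrm{TV}(\mu,\nu)\ge\Pr(T\le r)-2e^{-cn}.\tag{5}$$

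**Proof sketch.** Cut $G$ into bounded parts and count those whose spins are all plus. Each forced collision inside a part lowers the planner's chance of producing this pattern. The planner can compensate only through the boundary of the part, which is too small. See Appendix C.

**Corollary 2** (Copies and connected graphs).

1. *Fix a ferromagnetic Ising model $\mu_0$ on any graph $G_0$. The product $\mu_0^{\otimes m}$ can be sampled exactly in $\mathrm{td}(G_0)$ rounds. Every planner that always uses fewer rounds has error $1-e^{-\Omega(m)}$, even if it coordinates the copies.*
2. *For fixed $r$ and fixed parameter bounds, (5) holds for all sufficiently large connected graphs in any bounded-degree hyperfinite class.*

### 4.4 Frustrated Models

The deterministic theorem of Anonymous (2026) assumes only residual faithfulness. For randomized planners, this hypothesis still suffices at weak coupling.

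**Proposition 2** (Arbitrary signs at weak coupling). *Let $(h,J)$ define a residual-faithful Ising model on $G$, with couplings of any signs. There is a $\beta_0=\beta_0(G,h,J)>0$ such that the conclusions of Theorem 2 hold for $(h,\beta J)$ whenever $0<\beta<\beta_0$.*

At general coupling strength it does not suffice.

**Theorem 4** (Exact sampling far below tree depth). *For every $m\ge2$, there are a graph $G$ on $n=14m$ vertices with $\mathrm{td}(G)\ge n/2$ and a nonempty open set of parameters $(h,J)\in\mathbb R^V\times\mathbb R^E$ for which:*

1. *the Ising model is residual-faithful, and every exact deterministic planner uses at least $n/2$ rounds on every run;*
2. *some randomized planner is exact and always finishes within eight rounds.*

By Theorem 2, all these models are frustrated.

**Proof sketch.** We construct a seven-bit law that lies in the interior of the convex hull of its own planners' output laws. This property passes to products without adding rounds, and it survives small perturbations that couple all the factors. Auxiliary spins make the interactions pairwise and cost one more round. See Appendix D.

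## 5 EXAMPLES

**One edge.** Drawing two binary coordinates together changes each of the four probabilities by their covariance, up to sign. Thus $\mathrm{TV}=2\mathcal C$, and the upper constant in (2) is optimal.

**Paths.** A ferromagnetic path needs $\lceil\log_2(n+1)\rceil$ exact rounds. This extends the zero-error part of Wen et al. (2026a, Theorem 11) to randomized planners.

Now take $n=2^k$, zero fields and a fixed coupling $J>0$. Revealing $\{n/2,n\}$ first and then bisecting uses $k=\mathrm{td}(G)-1$ rounds. Its only collision has covariance $(\tanh J)^{n/2}/4$. By (2) and Corollary 1, the least error with $k$ rounds is $e^{-\Theta(n)}$. A bound valid on all graphs must therefore be exponentially small in $n$.

**Beta–Bernoulli sequences.** Flip $n$ coins with a common bias drawn uniformly from $[0,1]$. The probability $|x|!\,(n-|x|)!/(n+1)!$ is log-convex in $|x|$, so the law is MTP2. Two unrevealed coins have covariance equal to the posterior variance of the bias, which is positive. Theorem 2 on the complete graph shows that every exact planner needs all $n$ rounds. In contrast, $\log_2\log_2n+O(1)$ randomized rounds suffice at any fixed positive KL tolerance (Wu, 2026).

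## 6 CONCLUSION

Tree depth is the exact round complexity of ferromagnetic Ising models over all randomized adaptive commit-once planners. Total positivity prevents factorization errors from cancelling, whereas frustration can let them cancel completely. The results assume exact conditionals and do not cover remasking. Theorem 4 is an existence statement, with no bound on the size of its open set or the cost of computing its planner. We do not know whether Theorem 3 holds without hyperfiniteness, or whether the factor $2^{-D}$ in (2) can be made inverse polynomial.

## A PROOFS OF THE ERROR BOUNDS

### A.1 The Bias Decomposition

*Proof of Proposition 1.* For $t>T$, set $B_t=\emptyset$ and $S_t=V$. Let $\mathcal F_t$ be generated by the seed and the draws before round $t$, and put $M_t=\mathbb E_{\mu_t}f$. Then $M_1=\mathbb E_\mu f$ and $M_{n+1}=f(Y)$.

The triple $(S_t,Y_{S_t},B_t)$ is $\mathcal F_t$-measurable. Let $P,Q,g$ be the objects it defines in Section 3.1. The tower property under $\mu$ gives $M_t=\mathbb E_Pg$. The sampling rule gives $\mathbb E[M_{t+1}\mid\mathcal F_t]=\mathbb E_Qg$. Subtract, take expectations and sum over $t\le n$. ∎

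### A.2 Association and the Doubling Statistic

A random vector is *associated* if any two nondecreasing functions of it have nonnegative covariance. Subvectors inherit this property. The FKG inequality states that an MTP2 law on a finite product of chains is associated (Fortuin et al., 1971). The next two lemmas are known (Karlin & Rinott, 1980; Christofides & Vaggelatou, 2004), and we include their short proofs.

**Lemma 1** (Association and monotonicity). *Let $\mu$ be MTP2 with full support. Each law $\mu(\cdot\mid X_S=z)$ is associated. For nondecreasing $\varphi$, the mean $\mathbb E[\varphi(X_{V\setminus S})\mid X_S=z]$ is nondecreasing in $z$.*

*Proof.* The conditional law is again MTP2, so FKG applies. For $z\le z'$, the MTP2 inequality says that $R(w)=\mu(z',w)/\mu(z,w)$ is nondecreasing in $w$. Hence
$$\mathbb E[\varphi\mid z']=\frac{\mathbb E[\varphi R\mid z]}{\mathbb E[R\mid z]}\ge\mathbb E[\varphi\mid z].\qquad∎$$

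**Lemma 2** (Comparison with independent coordinates). *Let $U$ be associated on $\prod_k\{0,\dots,d_k\}$, and let $U^*$ have independent coordinates with the same marginals. If $a\le\partial_i\partial_jg\le b$ for all $i\ne j$, then*
$$a\sum_{i<j}\mathrm{Cov}(U_i,U_j)\le\mathbb Eg(U)-\mathbb Eg(U^*)\le b\sum_{i<j}\mathrm{Cov}(U_i,U_j).$$

*Proof.* Take $U^*$ independent of $U$. First suppose that all mixed differences of $g$ are nonnegative. Fix $k$ and a value $w$ of $U^*_{>k}$, and expand
$$g(u,v,w)=g(u,0,w)+\sum_{c=0}^{d_k-1}\mathbf 1\{v>c\}\,\partial_kg(u,c,w).$$
This gives
$$\mathbb Eg(U_{<k},U_k,w)-\mathbb Eg(U_{<k},U_k^*,w)=\sum_{c=0}^{d_k-1}\mathrm{Cov}\big(\mathbf 1\{U_k>c\},\,\partial_kg(U_{<k},c,w)\big).$$
Both arguments of each covariance are nondecreasing in $U$, so the right side is nonnegative. Averaging over $w$ and summing over $k$ yields $\mathbb Eg(U)\ge\mathbb Eg(U^*)$.

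For the general case, apply this to $g(u)-a\sum_{i<j}u_iu_j$ and to $b\sum_{i<j}u_iu_j-g(u)$. ∎

**Lemma 3** (Doubling statistic). *Let $\mu$ be MTP2 with full support, and let $A\subseteq V$. The function $g_A(y)=\mathbb E[2^{|X|}\mid X_A=y]$ satisfies $\partial_i\partial_jg_A\ge1$ for all distinct $i,j\in A$.*

*Proof.* Write $g_A(y)=2^{|y|}\psi(y)$, where $\psi(y)=\mathbb E[2^{|X_{V\setminus A}|}\mid X_A=y]\ge1$. By Lemma 1, $\psi$ is nondecreasing. Therefore
$$\partial_i\partial_jg_A(y)=2^{|y|}\big[4\psi(y+e_i+e_j)-2\psi(y+e_i)-2\psi(y+e_j)+\psi(y)\big]\ge2^{|y|}\psi(y)\ge1.\qquad∎$$

*Proof of Theorem 1.* Let $f(x)=2^{|x|}$. Every block conditional is associated by Lemma 1. Lemma 3 with $A=S\cup B$ and Lemma 2 give
$$\mathrm{bias}_f(S,z,B)\ge\sum_{\{i,j\}\subseteq B}\mathrm{Cov}(X_i,X_j\mid X_S=z).$$
By (1), $\mathbb E_\mu f-\mathbb E_\nu f\ge\mathcal C$. Since $0\le f\le2^D$, this difference is at most $2^D\,\mathrm{TV}(\mu,\nu)$.

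For the upper bound, let $f$ be the indicator of any event. Its conditional means lie in $[0,1]$, so their mixed differences are at most $2$. Lemma 2 and (1) give $\mathbb E_\mu f-\mathbb E_\nu f\le2\mathcal C$.

Thus exactness is equivalent to $\mathcal C=0$, which means that almost surely all within-block covariances vanish. By Lemma 2 applied to indicators, an associated vector with zero covariances has independent coordinates. The converse is immediate. ∎

## B PROOFS OF THE TREE-DEPTH CHARACTERIZATION

### B.1 Residual Dependence and Collisions

Both lemmas here follow Anonymous (2026). The first is adapted to general alphabets and to the constants in (4).

**Lemma 4** (Path dependence). *In a strictly attractive pairwise model, let $u\ne v$ be at distance $\ell<\infty$ in $G-S$. Then $\mathrm{Cov}(X_u,X_v\mid X_S=z)>0$ for every $z$. For a ferromagnetic Ising model, this covariance is at least $\gamma_\ell$.*

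*Proof.* Take a shortest path $u=v_0,\dots,v_\ell=v$ in $G-S$, and let $R$ be the set of the other unrevealed vertices. By Lemma 1, the conditional means of $X_u$ and $X_v$ given $(z,X_R)$ are nondecreasing in $X_R$, so they have nonnegative covariance given $z$. By the law of total covariance, it suffices to prove the bounds with all off-path values fixed.

The path has no chords, so its coordinates then form a Markov chain. The kernels have the form
$$\mathsf K_j(x,y)\propto e^{\phi_{v_{j-1}v_j}(x,y)}\,\psi_j(y),\qquad\psi_j>0.$$
The ratio $\mathsf K_j(x+1,y)/\mathsf K_j(x,y)$ is strictly increasing in $y$. Hence each kernel maps strictly increasing functions to strictly increasing functions. It follows that $\mathbb E[X_v\mid X_u]$ is strictly increasing in this chain, and the covariance is positive.

In the binary case, the covariance in the chain equals
$$\mathrm{Var}(X_u)\prod_{j=1}^\ell\big(\mathsf K_j(1,1)-\mathsf K_j(0,1)\big).$$
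Given all other spins, each value of a spin has probability in $[\alpha,1-\alpha]$. By averaging, the same holds given any subset of the other spins. So the variance is at least $\alpha(1-\alpha)\ge\alpha/2$.

The log-odds of $\mathsf K_j(1,1)$ and $\mathsf K_j(0,1)$ differ by $4J_{v_{j-1}v_j}$. Between these two points the logistic function has slope at least $\alpha(1-\alpha)$. Each factor in the product is therefore at least $2\alpha J_{\min}$. ∎

**Lemma 5** (Collisions and tree depth). *The least number of nonempty blocks in a collision-free ordered partition of $V$ is $\mathrm{td}(G)$.*

*Proof.* A partition is collision-free exactly when its restriction to each component is. So the minimum for a disconnected graph is the maximum over its components. In a connected graph, the first nonempty block must be a singleton $\{v\}$, and the rest may be any collision-free partition for $G-v$. The minimum thus obeys the recurrence that defines tree depth. ∎

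### B.2 Exact Round Complexity and Error Order

*Proof of Theorem 2.* Under residual faithfulness, a block is conditionally independent exactly when it contains no collision. Theorem 1 gives the criterion for exactness. Lemma 5 then gives both the almost sure lower bound and a fixed schedule attaining it.

A strictly attractive pairwise model factors over residual components, and it is residual-faithful by Lemma 4. Flipping a fixed set of spins carries planners to planners and preserves their blocks and exactness. This covers balanced models. ∎

*Proof of Corollary 1.* On $\{T\le r\}$, the realized partition has a collision of length at most $\ell_r$. Lemma 4 gives $\mathcal C\ge\gamma_{\ell_r}\Pr(T\le r)$, and (2) gives the first claim. For couplings $\beta J$ with $\beta\le1$, the same $M$ is valid, so this bound is $\Omega(\beta^{\ell_r})$.

For the upper bound, use a fixed partition with at most $r$ blocks whose collisions all have length at least $\ell_r$. The quantity $\mathrm{Cov}(X_u,X_v\mid X_S=z)$ is analytic in the coupling vector. It vanishes whenever the edges with nonzero coupling fail to connect $u$ to $v$ in $G-S$. Hence every monomial in its Taylor series at zero contains all the couplings of some such path. Each within-block covariance is therefore $O(\beta^{\ell_r})$, and (2) completes the proof. ∎

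## C PROOF OF THE STRONG CONVERSE

*Proof of Theorem 3.* Use (4) with $M=h_{\max}+\Delta J_{\max}$, and set
$$L=1+\Delta+\dots+\Delta^r,\qquad\theta=\log(1+\gamma_L),\qquad\rho=e^{-\theta/2}<1.$$

**Step 1: many small obstructions.** An *obstruction* is an inclusion-minimal set $O$ with $\mathrm{td}(G[O])>r$. It induces a connected graph of tree depth $r+1$. By the tree-depth recurrence, a connected graph of degree at most $\Delta$ and tree depth $k$ has at most $1+\Delta+\dots+\Delta^{k-1}$ vertices. Hence $|O|\le L$.

Fix a maximal family of disjoint obstructions. Deleting their union leaves tree depth at most $r$, so the family has at least $\eta n/L$ members.

**Step 2: parts with small boundary.** Apply hyperfiniteness with
$$\varepsilon=\frac{\eta}{2L\,(1+16J_{\max}/\theta)},$$
and let $K$ bound the part sizes. For a part $\Lambda$, let $k_\Lambda$ count the members of the family inside it, and let $e_\Lambda$ count the edges leaving it. Call $\Lambda$ *good* if $\theta k_\Lambda\ge8J_{\max}e_\Lambda$.

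A member of the family that lies in no single part contains a crossing edge, so there are at most $\varepsilon n$ such members. Since $\sum_\Lambda e_\Lambda\le2\varepsilon n$, the parts that are not good hold at most $16J_{\max}\varepsilon n/\theta$ members. Good parts therefore hold at least $\eta n/(2L)$ members, and there are at least $\eta n/(2LK)$ good parts.

Define
$$p_\Lambda^+=\mu(X_\Lambda\equiv1\mid X_{V\setminus\Lambda}\equiv1),\qquad p_\Lambda^-=\mu(X_\Lambda\equiv1\mid X_{V\setminus\Lambda}\equiv0),\qquad q_\Lambda=e^{-\theta k_\Lambda}p_\Lambda^+.$$
Switching between these two exteriors changes each unnormalized log-weight on $\Lambda$ by at most $2J_{\max}e_\Lambda$. Thus $p_\Lambda^+\le e^{4J_{\max}e_\Lambda}p_\Lambda^-$. For good parts we obtain
$$q_\Lambda\le\rho^{k_\Lambda}p_\Lambda^-.$$
Discard the good parts with $k_\Lambda=0$, which does not affect the count above. The remaining good parts satisfy
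$$q_\Lambda\le\rho\,p_\Lambda^-,\qquad\Sigma:=\sum_{\Lambda\text{ good}}p_\Lambda^-\ge\frac{\alpha^K\eta n}{2LK}.\tag{6}$$

**Step 3: the loss inside one part.** Let $(A_1,\dots,A_r)$ be an ordered partition of $\Lambda$, with empty blocks allowed. Let $\mu^+_t$ be $\mu$ conditioned on ones throughout $(V\setminus\Lambda)\cup A_1\cup\dots\cup A_{t-1}$. For $i\in A_t$, put $p_i=\mu_t^+(X_i=1)$. We claim that
$$\prod_{i\in\Lambda}p_i\le q_\Lambda.\tag{7}$$

Let $O\subseteq\Lambda$ be a member of the family. By Lemma 5 applied to $G[O]$, some block $A_t$ contains two vertices $u,v\in O$ joined by a path in $O$ that avoids all earlier blocks. Lemma 4 gives
$$\mu_t^+(X_u=X_v=1)\ge p_up_v+\gamma_L\ge e^\theta p_up_v.$$
Choose one such pair per member. These pairs are disjoint. If $k_t$ of them lie in $A_t$, association gives
$$\mu_t^+(X_{A_t}\equiv1)\ge e^{\theta k_t}\prod_{i\in A_t}p_i.$$
The left sides multiply over $t$ to $p_\Lambda^+$, and $\sum_tk_t=k_\Lambda$. This proves (7).

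**Step 4: several parts at once.** Fix a set $\mathcal J$ of good parts, with union $U$. If the planner commits $i\in\Lambda\in\mathcal J$ in round $t$, put
$$p_i=\mu\big(X_i=1\mid X\equiv1\text{ on }(V\setminus\Lambda)\cup S_t\big).$$
This number is determined before the draws of round $t$. By Lemma 1, $\mu_t(X_i=1)\le p_i$.

Draws within a round are conditionally independent, so $\prod_{i\in B_t\cap U}(Y_i/p_i)$ has conditional mean at most one given $\mathcal F_t$. Hence $Z=\prod_{i\in U}(Y_i/p_i)$ satisfies $\mathbb EZ\le1$. On the event $\{T\le r,\ Y_U\equiv1\}$, (7) with $A_t=B_t\cap\Lambda$ gives $Z\ge\prod_{\Lambda\in\mathcal J}q_\Lambda^{-1}$. By Markov's inequality,
$$\Pr(T\le r,\ Y_U\equiv1)\le\prod_{\Lambda\in\mathcal J}q_\Lambda.\tag{8}$$

**Step 5: a distinguishing test.** Let $N(x)$ count the good parts on which $x\equiv1$, and put $\delta=(1-\rho)/4$. We turn (8) into a tail bound in the manner of Panconesi & Srinivasan (1997). Expanding over subsets $\mathcal J$ and using (6),
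$$\mathbb E\big[(1+\delta)^{N(Y)}\mathbf 1\{T\le r\}\big]\le\prod_{\Lambda\text{ good}}(1+\delta q_\Lambda)\le e^{\delta\rho\Sigma}.$$
Under $\mu$, Lemma 1 shows that a part is all ones with probability at least $p_\Lambda^-$ given any exterior. Conditioning on the exterior of one part at a time gives
$$\mathbb E(1-\delta)^{N(X)}\le\prod_{\Lambda\text{ good}}(1-\delta p_\Lambda^-)\le e^{-\delta\Sigma}.$$
Set $N_0=(1+\rho)\Sigma/2$. Markov's inequality and $\log(1\pm\delta)\ge\pm\delta-\delta^2$ yield
$$\Pr(T\le r,\ N(Y)>N_0)\le e^{-\delta^2\Sigma},\qquad\mu(N\le N_0)\le e^{-\delta^2\Sigma}.$$
Therefore
$$\mathrm{TV}(\mu,\nu)\ge\nu(N\le N_0)-\mu(N\le N_0)\ge\Pr(T\le r)-2e^{-\delta^2\Sigma}.$$
By (6), this proves (5) with $c=\delta^2\alpha^K\eta/(2LK)$. ∎

*Proof of Corollary 2.* Disjoint unions of copies of $G_0$ form a bounded-degree hyperfinite class, and each has tree depth $\mathrm{td}(G_0)$. Deleting fewer than $m$ vertices from $m$ copies leaves one copy intact. If $\mathrm{td}(G_0)\ge2$, apply Theorem 3 with $r=\mathrm{td}(G_0)-1$ and $\eta=1/|V(G_0)|$. Otherwise there is no shorter planner.

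For the second claim, let $G$ be connected with $n>L$, and suppose that $\mathrm{td}(G-U)\le r$. The components of $G-U$ have at most $L$ vertices each. So $U$ is nonempty, and there are at most $\Delta|U|$ components. Hence $n\le(1+\Delta L)|U|$, and we may take $\eta=1/(1+\Delta L)$. ∎

## D PROOFS FOR FRUSTRATED MODELS

### D.1 Weak Coupling

*Proof of Proposition 2.* We apply (1) to the interaction energy $f(x)=\sum_{uv\in E}J_{uv}s_us_v$. Fix $(S,z,B)$. Let $P_\beta,Q_\beta,g_\beta$ be the objects of Section 3.1 for the model $(h,\beta J)$, and put $\xi_\beta=\log(P_\beta/Q_\beta)$. This function is analytic in $\beta$, and $\xi_0=0$.

Differentiating the Gibbs weights shows that $g_\beta(y)-\frac{d}{d\beta}\log P_\beta(y)$ does not depend on $y$. Also, $\frac{d}{d\beta}\log Q_\beta$ is a sum of one-coordinate functions, so it has the same mean under $P_\beta$ and $Q_\beta$. Hence
$$\mathrm{bias}_f(S,z,B)=\sum_yQ_\beta(y)\big(e^{\xi_\beta(y)}-1\big)\frac{d\xi_\beta(y)}{d\beta}.$$
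If $\xi_\beta$ vanishes for all $\beta$, the block is independent and its bias is zero. Otherwise $\xi_\beta=\beta^k\varphi+O(\beta^{k+1})$ for some $k\ge1$ and $\varphi\not\equiv0$. The bias is then
$$k\beta^{2k-1}\,\mathbb E_{Q_0}\varphi^2+O(\beta^{2k}),$$
which is positive for small $\beta>0$.

There are finitely many triples $(S,z,B)$. So for all small $\beta>0$, every dependent block has positive bias. By (1), a planner is then exact if and only if it almost surely commits only independent blocks.

Each conditional covariance within a residual component is analytic in $\beta\in\mathbb R$ and nonzero at $\beta=1$. It is therefore nonzero for all small $\beta>0$. So $(h,\beta J)$ is residual-faithful, and Lemma 5 completes the proof. ∎

### D.2 A Seven-Bit Law Whose Errors Cancel

Index seven bits by the nonzero vectors of $\mathbb F_2^3$, and let $\sigma(x)=\sum_ix_i\,i\in\mathbb F_2^3$ be the Hamming syndrome. Fix a two-dimensional subspace $W$. Define
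$$\pi(x)\propto w(\sigma(x)),\qquad w(y)=\begin{cases}9,&y=0,\\2,&y\in W\setminus\{0\},\\4,&y\notin W.\end{cases}$$

A *move* is a tuple $\tau=(S,z,i,j)$ with distinct $i,j\notin S$. Its planner reveals $S$ one coordinate at a time. If the outcome is $z$, it next reveals $i$ and $j$ together. All other reveals are singletons, so it uses at most seven rounds. Let $\nu_\tau$ be its output law for the target $\pi$. This law does not depend on the order used within $S$ or for the final singletons.

By (1),
$$\mathbb E_\pi f-\mathbb E_{\nu_\tau}f=\pi(X_S=z)\;c_\tau\;\partial_\tau f,\tag{9}$$
where $c_\tau=\mathrm{Cov}_\pi(X_i,X_j\mid X_S=z)$ and
$$\partial_\tau f=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\mathbb E_\pi[f\mid X_S=z,\ X_i=a,\ X_j=b].$$
We list the relative masses of the four cells $(a,b)$ in the order $(m_{00},m_{01},m_{10},m_{11})$. The sign of $c_\tau$ is that of $m_{00}m_{11}-m_{01}m_{10}$, the difference of the two *diagonal products*.

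**Lemma 6** (No one-sided statistic). *If $\mathbb E_{\nu_\tau}f\le\mathbb E_\pi f$ for every move $\tau$, then $f$ is constant.*

*Proof.* **Symmetrization.** Let $\Gamma$ be the group generated by translations by $\ker\sigma$ and by the coordinate permutations coming from linear automorphisms of $\mathbb F_2^3$ that preserve $W$. It preserves $\pi$ and permutes the laws $\nu_\tau$. Its orbits are the three level sets of $w\circ\sigma$.

The average $\bar f$ of $f$ over $\Gamma$ therefore satisfies the hypothesis. It takes values $F_9,F_2,F_4$, indexed by weight. Consider three moves, each with $z=0$.

| Pair | Revealed set $S$ | Cell masses | Sign of $c_\tau$ | Consequence of (9) |
|---|---|---|---|---|
| $i,j\in W$ | the other five bits | $(9,2,2,2)$ | $+$ | $F_9\ge F_2$ |
| $i,j\notin W$ | the other five bits | $(9,4,4,2)$ | $+$ | $F_9+F_2\ge2F_4$ |
| $i,j\notin W$ | the other two bits outside $W$ | $(15,16,16,15)$ | $-$ | $F_4\ge(9F_9+6F_2)/15$ |

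In the last row, the three bits in $W$ are summed out. Each cell then covers a coset of $W$ evenly, and the two cosets have total weights $15$ and $16$.

The last two rows give $(F_9+F_2)/2\ge(3F_9+2F_2)/5$, that is, $F_2\ge F_9$. With the first row, this forces $F_9=F_2=F_4$.

So $\mathbb E_\pi\bar f-\mathbb E_{\nu_\tau}\bar f=0$ for every $\tau$. This difference is an average of nonnegative terms, one of which is $\mathbb E_\pi f-\mathbb E_{\nu_\tau}f$. By (9),
$$\partial_\tau f=0\qquad\text{whenever }c_\tau\ne0.\tag{10}$$

**The function is affine.** Take $S$ to be all bits except $i$ and $j$, so that $\partial_\tau f=\partial_i\partial_jf(z)$. Let $y$ be the syndrome of $z$.

- Suppose that $i,j\notin W$. One diagonal has both syndromes in $W$ and product $18$ or $4$. The other has product $16$. By (10), $\partial_i\partial_jf\equiv0$.
- Suppose that $i\in W$ and $j\notin W$. If $y\in\mathrm{span}(i,j)$, the diagonal products are $36$ and $8$, so $\partial_i\partial_jf(z)=0$. Otherwise flip a bit $l\notin W\cup\mathrm{span}(i,j)$. This moves $y$ into the span. It leaves $\partial_i\partial_jf$ unchanged, because $\partial_j\partial_lf\equiv0$ by the first case.
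- Suppose that $i,j\in W$. If $y\in W$, the diagonal products are $18$ and $4$, so $\partial_i\partial_jf(z)=0$. Otherwise flip a bit $l\notin W$ and use the second case in the same way.

All mixed differences vanish, so $f(x)=a_0+\sum_la_lx_l$.

**The coefficients vanish.** Fix $l$. For a pair $i,j$ chosen below, let $S$ consist of all bits except $i,j,l$, and let $z=0$. Then $\partial_\tau f$ is $a_l$ times the alternating sum, over the four cells, of the conditional probability that $X_l=1$.

- If $l\in W$, choose $i,j\notin W$ with $i+j\ne l$. The cell masses are $(11,8,8,4)$, and the conditional probabilities are $(\frac2{11},\frac12,\frac12,\frac12)$.
- If $l\notin W$, choose $i,j\in W$. The cell masses are $(13,6,6,6)$, and the conditional probabilities are $(\frac4{13},\frac23,\frac23,\frac23)$.

In both cases, $c_\tau$ and the alternating sum are nonzero. By (10), $a_l=0$. ∎

### D.3 Products and Perturbations

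**Lemma 7** (An open set of seven-round targets). *For every $m$, each law $p$ in some neighborhood of $\pi^{\otimes m}$ has an exact planner with at most seven rounds.*

*Proof.* Work in the affine space of vectors in $\mathbb R^{128}$ whose entries sum to one. If $\pi$ were not interior to the convex hull of the $\nu_\tau$, a supporting or separating hyperplane would give a nonconstant $f$ contradicting Lemma 6. So $\pi$ is interior.

It follows that the $\nu_\tau$ span $\mathbb R^{128}$. Moreover, $\pi$ is a proper mixture of their barycenter and another point of their convex hull. Thus $\pi=\sum_\tau\lambda_\tau\nu_\tau$ with every $\lambda_\tau>0$.

For each tuple $(\tau_1,\dots,\tau_m)$, run the $m$ move planners side by side. Each chooses blocks in its own group of seven bits and looks only at that group. A round commits the union of their blocks, using the conditionals of $p$. This takes at most seven rounds.

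Let $A(p)$ be the matrix whose columns are the resulting output laws. It is continuous in $p$ on the set of full-support laws. At $p_0=\pi^{\otimes m}$, its columns are $\nu_{\tau_1}\otimes\dots\otimes\nu_{\tau_m}$. Hence $A(p_0)$ has full row rank and $A(p_0)\lambda^{\otimes m}=p_0$.

For $p$ near $p_0$, write $A=A(p)$ and define
$$\lambda(p)=\lambda^{\otimes m}+A^\top(AA^\top)^{-1}\big(p-A\lambda^{\otimes m}\big).$$
Then $A\lambda(p)=p$. By continuity, all entries of $\lambda(p)$ are positive near $p_0$. They sum to one because $p$ and every column of $A$ do. The planner that draws its tuple from $\lambda(p)$ is exact. ∎

### D.4 Realization as an Ising Model

*Proof of Theorem 4.* We first express $\pi$ as a marginal of a pairwise model, using the classical device of summing out auxiliary spins (Fisher, 1959). For nonzero $u\in\mathbb F_2^3$, the set $I_u=\{i:u\cdot i=1\}$ has four elements, and $(-1)^{u\cdot\sigma(x)}=\prod_{i\in I_u}s_i$. Fourier expansion of $\log w$ gives real numbers $b_u$ with
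$$\log\pi(x)=\text{const}+\sum_{u\ne0}b_u\prod_{i\in I_u}s_i.$$

Couple an auxiliary spin to four spins with strength $\kappa$, and sum it out. This adds to the log-weight the term
$$\log\big(2\cosh\kappa(s_1+s_2+s_3+s_4)\big)=C_0(\kappa)+C_2(\kappa)\sum_{i<j}s_is_j+C_4(\kappa)\,s_1s_2s_3s_4.$$
The form of the right side follows from symmetry and evenness. Evaluating at spin sums $4$, $2$ and $0$ gives
$$C_4(\kappa)=\tfrac18\big(\log\cosh4\kappa-4\log\cosh2\kappa\big).$$
This function is continuous, vanishes at zero and tends to $-\infty$. Reversing one of the four couplings reverses the sign of the quartic term. One auxiliary spin can therefore produce any $b_u$, and direct couplings among the four spins can cancel the pair terms.

Now take $m$ groups of seven visible vertices, and join all $7m$ of them into a clique. For each group and each $u\ne0$, add an auxiliary vertex adjacent to that group's copy of $I_u$. The resulting graph $G$ has $n=14m$ vertices. A collision-free partition puts the clique vertices in distinct blocks, so $\mathrm{td}(G)\ge7m$ by Lemma 5.

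With zero couplings between groups, the construction above gives a parameter vector whose visible marginal is $\pi^{\otimes m}$. That marginal is continuous in the parameters. By Lemma 7, throughout an open set $\mathcal O$ of parameters, the visible spins can be sampled exactly in at most seven rounds. The auxiliary vertices are pairwise nonadjacent, so they are independent given the visible spins. One more round completes an exact sample.

It remains to ensure faithfulness. Fix $S$, $z$ and distinct vertices $u,v$ connected in $G-S$. Their conditional covariance is real analytic on $\mathbb R^V\times\mathbb R^E$, and it is positive at ferromagnetic parameters by Lemma 4. Its zero set is therefore closed and nowhere dense. Removing these finitely many sets from $\mathcal O$ leaves a nonempty open set of residual-faithful models.

Finally, Anonymous (2026, Theorem 2) proves that every run of an exact deterministic planner for a residual-faithful pair has at least $\mathrm{td}(G)$ rounds. We recall the argument. Such a planner passes through a reachable history $(S,z)$ exactly when its output satisfies $Y_S=z$. Conditioning $\nu=\mu$ on this event shows that the next block is independent under $\mu(\cdot\mid X_S=z)$. So no run has a collision, and Lemma 5 gives $T\ge\mathrm{td}(G)\ge n/2$. ∎
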